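\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Exponential Lower Bounds for Sound Linear Relaxations of Logic and for Lov\'asz--Schrijver Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concave fragment of \L ukasiewicz logic turns boolean knowledge into linear constraints that are correct on crisp values. We study the cost of making such constraints sound, in the sense that every fractional solution rounds up to a model. For an explicit monotone function of $N$ atoms, computable in polynomial time, we prove that every sound closed relaxation by linear or second-order cone constraints has size $2^{N^{\Omega(1)}}$, whatever its latent variables and real coefficients. The same bound holds for monotone linear programming circuits. This answers questions of de Oliveira Oliveira and Pudl\'ak and of Hrube\v{s}. The method also gives an exponential lower bound on the length of dag-like refutations of an explicit set of clauses in the degree-two Lov\'asz--Schrijver systems LS and LS$_+$, even with cutting planes.
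\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{T}{he} results of this paper concern learning settings in which boolean knowledge is replaced by convex constraints on truth degrees. Giannini, Diligenti, Gori and Maggini \cite{GDGM} proved that the concave formulas of \L ukasiewicz logic are, up to equivalence, those built from literals and constants by $a\wedge b=\min\{a,b\}$ and $a\oplus b=\min\{1,a+b\}$. They observed that any boolean formula can be translated into this fragment without changing its crisp values, so that learning under it becomes a quadratic program. They also noted that the translation affects the meaning of the formula on the other values. Since a learner usually returns fractional values, it is natural to ask whether a better translation, or further convex reasoning, can recover the boolean meaning at a reasonable cost.

We consider three ways of doing so, and show that each has exponential cost on an explicit family built from parity equations.
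\begin{enumerate}
\item One may look for linear or second-order cone constraints, with any latent variables, that define a closed set containing all models and whose points all round up to models (Theorem~\ref{th:relax}).
\item One may evaluate the knowledge by a network of linear programs that depend monotonically on their inputs, mixed with arbitrary monotone binary connectives (Theorem~\ref{th:net}).
\item One may start from the concave translation of a set of clauses and tighten it by Lov\'asz--Schrijver inferences and cutting planes until an inconsistency is exposed (Theorem~\ref{th:ls}).
\end{enumerate}
The bounds are unconditional and put no restriction on the coefficients. The first two settle open problems from \cite{OP,Hrubes}. To our knowledge, the third is the first superpolynomial lower bound for Lov\'asz--Schrijver refutations in which derived inequalities may be reused.

Section~\ref{sec:sound} defines soundness and explains the difficulty, and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:main} states a single lower bound for an abstract kind of derivation. Section~\ref{sec:schemes} deduces the three results from it, and Section~\ref{sec:conc} concludes. The proofs for Section~\ref{sec:main} are in the Appendix.

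\section{Soundness and Convexity}
\label{sec:sound}

Let $\Phi:\{0,1\}^N\to\{0,1\}$ be monotone, and call $p$ a \emph{model} if $\Phi(p)=1$. For $p\in[0,1]^N$, let $\lceil p\rceil$ be the crisp vector in which every atom of positive degree is true.

\begin{definition}\label{def:sound}
A \emph{relaxation} of $\Phi$ is a closed convex set $K\subseteq[0,1]^N$ containing all models. It is \emph{coherent} if every crisp point of $K$ is a model, and \emph{sound} if $\lceil p\rceil$ is a model for every $p\in K$. Its \emph{size} is the least $r$ such that $K$ is the projection of a set defined by linear equations and $r$ constraints $Z_i\succeq0$, where each $Z_i$ is a symmetric $2\times2$ matrix depending affinely on $p$ and on latent real variables.
\end{definition}

A linear inequality counts as one constraint, and a convex quadratic or second-order cone constraint in $t$ variables counts as $O(t)$. So the definition covers the constraints of \cite{GDGM} and of Probabilistic Soft Logic \cite{PSL}.

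Soundness is a weak requirement. It holds if rounding at some positive threshold always gives a model. It also holds if $K$ is coherent and closed upwards in the cube. In particular, $\{g=1\}$ is sound for every continuous, concave and nondecreasing $g:[0,1]^N\to[0,1]$ that extends $\Phi$.

\begin{example}
The four clauses $a\vee(\neg)b\vee(\neg)c$ are together equivalent to $a$. Their concave translation is coherent. It is not sound, since it has value $1$ at $a=0$, $b=c=1/2$. The translation of a formula without negations is always sound, but a monotone function need not have a short formula of this kind.
\end{example}

In a sound relaxation, the atoms that are false in any given non-model have total degree at least some margin $\varepsilon>0$. This margin can be tiny. A chain of $t$ definitions $a_{j+1}=a_j\oplus a_j$ already amplifies a degree $2^{-t}$ to $1$, and real coefficients remove any bound. Hence a lower bound on the size cannot rely on an approximation error being smaller than $\varepsilon$.

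\section{Related Works}
\label{sec:rel}

The size of a convex formulation is governed by factorizations of slack matrices \cite{Yann,GPT}. Exponential lower bounds are known for linear formulations \cite{FMPTW,Roth,KMR} and for semidefinite ones \cite{LRS,OAI,KL}, and the former transfer to input-convex neural networks \cite{HL}. These results prescribe a polytope or an approximation gap. In our problem neither is prescribed.

De Oliveira Oliveira and Pudl\'ak \cite{OP} introduced monotone linear programming circuits and showed that they are stronger than monotone boolean circuits and real monotone span programs. They asked for an explicit superpolynomial lower bound, already for a single gate of the weak kind. Hrube\v{s} \cite{Hrubes} posed the equivalent problem for monotone separation complexity, and a recent paper \cite{Part} still lists it as open. The matrix behind this problem is studied with margin one in \cite{GJW}, and is related to Sherali--Adams proofs in \cite{FGGR}.

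The systems LS and LS$_+$ come from \cite{LS}. Exponential lower bounds are known for cutting planes \cite{Pud97}, for restricted lift-and-project cuts \cite{Dash}, and for static or tree-like Lov\'asz--Schrijver proofs \cite{GHP,KI,PS}. For dag-like LS proofs there are interpolation theorems \cite{Pud99,OP}, but the circuit lower bounds needed to use them were missing.

Several of our tools are known. The hard function is a restriction of the XOR-SAT function of \cite{GKRS}, and Lemma~\ref{lem:h} is the construction of \cite{Grig,Scho}. Lemmas~\ref{lem:spread} and~\ref{lem:piece} adapt the decomposition into blockwise dense pieces of \cite{GLMWZ,KMR}, with a reweighting idea from \cite{CLMMPS}. Lemma~\ref{lem:rank} is a robust form of the rank method of \cite{Razb,PR}. The deletion of rows and columns along a proof follows \cite{GGKS}, and rescaling was used for rank bounds in \cite{Forster,BDWY}. The main new step is Proposition~\ref{prop:key}. It chooses a decomposition and a scaling together, by a fixed point argument, and this removes the dependence on the margin.

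\section{A Lower Bound for Convex Derivations}
\label{sec:main}

\subsection{Parity Knowledge}

Fix $\kappa\in(0,1]$ and an explicit infinite family of $3$-regular graphs such that $|\partial U|\geq\kappa|U|$ whenever $U$ contains at most half of the vertices \cite{HLW}. Here $\partial U$ is the set of edges leaving $U$. Take a graph of the family, with vertex set $V$ and edge set $[n]$. \emph{Throughout, $n$ is sufficiently large.} Put
\[
m=n^{12},\quad D=\kappa|V|/4,\quad d=\lfloor D/128\rfloor,\quad k=12d.
\]
Then $k\leq D/2$ and $d=\Theta(n)$, so that $2^{O(n)}m^{-d}=o(1)$.

For $z\in\{\pm1\}^n$ let $\chi_S(z)=\prod_{i\in S}z_i$. Choose signs $\sigma_v$ with $\prod_{v\in V}\sigma_v=-1$. The \emph{equation of $v$} is $\chi_{\partial v}(z)=\sigma_v$. These equations are inconsistent, since their product reads $1=-1$.

We now make $m$ copies of each variable. A \emph{pattern} is a partial function $\alpha$ from $[n]$ to $[m]$, viewed as a set of pairs. Let $X=[m]^n$ be the set of total patterns and $Y=\{\pm1\}^{[n]\times[m]}$. For $y\in Y$ we write
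\[
y_\alpha=(y_{i,\alpha(i)})_{i\in\dom\alpha},\qquad \chi_\alpha(y)=\prod_{(i,j)\in\alpha}y_{ij}.
\]
Thus $y_x\in\{\pm1\}^n$ for $x\in X$. The symbols $\mu$ and $\E$ always refer to the uniform measure on the whole of $X$, $Y$, $X\times Y$ or $\{\pm1\}^n$.

\begin{definition}
An \emph{atom} is a pair $e=(v,\alpha)$ with $\dom\alpha=\partial v$. It stands for the equation $\chi_\alpha(y)=\sigma_v$. There are $N=|V|m^3\leq n^{37}$ atoms. For $p\in\{0,1\}^N$, let $\Phi_n(p)=1$ if the equations of the true atoms have no common solution $y$, and $\Phi_n(p)=0$ otherwise.
\end{definition}

\begin{remark}\label{rem:easy}
The function $\Phi_n$ is monotone, and Gaussian elimination gives it a boolean circuit of size $N^{O(1)}$. Push the negations to the inputs and replace $\vee$ by $\oplus$. The result is a formula of the concave fragment with shared subformulas. With one latent variable per gate, it defines a coherent linear relaxation of size $N^{O(1)}$.
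\end{remark}

\subsection{Convex Derivations}

We use three kinds of real functions on $X\times Y$. A \emph{line} has the form $f(x)+g(y)$. A \emph{product} has the form $a(x)b(y)$. A \emph{positive term} has the form $\tr(A(x)B(y))$, where $A(x)$ and $B(y)$ are real positive semidefinite $2\times2$ matrices.

A product with nonnegative factors is a positive term. So is the square of a line, by taking $A=(f,1)^\top(f,1)$ and $B=(1,g)^\top(1,g)$. Every positive term is a sum of three products, and it remains a positive term when multiplied by a product with nonnegative factors.

\begin{definition}
A \emph{convex derivation of size $s$} is a sequence of at most $s$ lines in which each line $\ell$ satisfies one of the following conditions.
\begin{itemize}
\item[R1.] There is $v\in V$ such that $\ell(x,y)\geq0$ whenever $y_x$ satisfies the equation of $v$.
\item[R2.] $\ell=H_0+\sum_j\ell_jH_j$, where $\ell_j$ ranges over the earlier lines and each of $H_0,H_1,\ldots$ is a sum of at most $s$ positive terms.
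\item[R3.] There are two earlier lines such that $\ell\geq0$ wherever both are nonnegative.
\end{itemize}
It is a \emph{refutation} if its last line is negative everywhere.
\end{definition}

\begin{theorem}\label{th:main}
There is no convex refutation of size $s\leq m^{d/4}$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Notes on the Method}

The proof uses a signed density that looks locally like a distribution on solutions. For an assignment $\gamma$ to a set $I\subseteq[n]$, let $\one_\gamma(z)$ indicate that $z$ extends $\gamma$.

\begin{lemma}\label{lem:h}
There is $h:\{\pm1\}^n\to[-2^n,2^n]$ with $\E h=1$ and the following property. If $\gamma$ is an assignment to $I$ and $|I|\leq D$, then $\pi(\gamma)=\E[h\one_\gamma]$ is either $0$ or at least $2^{-|I|}$. It is $0$ if $\gamma$ falsifies the equation of a vertex.
\end{lemma}

Call such an assignment \emph{good} if $\pi(\gamma)>0$ and \emph{bad} otherwise. The number $\pi(\gamma)$ is the sum of $\pi$ over the extensions of $\gamma$ to any larger set of at most $D$ coordinates. Hence restrictions of good assignments are good, every set of at most $D$ coordinates has a good assignment, and
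\begin{equation}\label{eq:local}
|\E[h\one_\gamma\chi_S]|\leq\pi(\gamma)\qquad\text{if }|I\cup S|\leq D.
\end{equation}

A \emph{cell} is a pair $(\alpha,\gamma)$, where $|\alpha|\leq k$ and $\gamma$ is an assignment to $\dom\alpha$. We identify it with the rectangle $\{x\supseteq\alpha\}\times\{y_\alpha=\gamma\}$, and call it good or bad as $\gamma$ is. At most $(2nm+1)^t\leq m^{2t}$ cells have $|\alpha|\leq t$. A \emph{bad product} is a product, of any sign, that vanishes outside some bad cell.

\begin{definition}
For $E\subseteq X$ let $E_\beta=\{x\in E:x\supseteq\beta\}$. Fix a pattern $\alpha$, and let $\beta$ range over the patterns with domain disjoint from $\dom\alpha$.
\begin{itemize}
\item A set $E$ is \emph{$\alpha$-spread} if $E=E_\alpha$ and $\mu(E_\beta)\leq m^{-|\beta|/2}\mu(E)$ for all $\beta$.
\item A function $A$ from $X$ to the positive semidefinite $2\times2$ matrices is \emph{$\alpha$-spread} if it vanishes outside $X_\alpha$ and $\E[A\one_{X_\beta}]\preceq4m^{-|\beta|/2}\E A$ for all $\beta$.
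\end{itemize}
\end{definition}

The $\alpha$-spread functions form a closed convex cone. A \emph{weight system} is a family $\theta=(\theta_\alpha)_{|\alpha|\leq k}$ of nonnegative functions on $X$, with $\theta_\alpha$ vanishing outside $X_\alpha$ and $\sum_\alpha\theta_\alpha\leq1$. It is a \emph{splitting} of $A$ if each $\theta_\alpha A$ is $\alpha$-spread. Its \emph{value} is $\sum_\alpha\E[\theta_\alpha\tr A]$ and its \emph{residual} is $(1-\sum_\alpha\theta_\alpha)A$. The splittings of maximal value, called \emph{optimal}, form a nonempty compact convex set.

\begin{lemma}\label{lem:spread}
\leavevmode
\begin{enumerate}
\item If $\mu(E)>m^{-t/2}$, then for some $\alpha$ with $|\alpha|\leq t$ the set $E_\alpha$ is $\alpha$-spread and $\mu(E_\alpha)\geq m^{-t}$.
\item The residual of an optimal splitting has support of measure at most $m^{-k/2}$.
\end{enumerate}
\end{lemma}

For a function $W$ on $X\times Y$, put
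\[
\cL(W)=\E[h(y_x)W(x,y)].
\]
We call $\E W$ the \emph{mass} of $W$, and $\E_yW$ and $\E_xW$ its \emph{row} and \emph{column means}. A \emph{piece} on the cell $(\alpha,\gamma)$ is a positive term $\tr(A(x)B(y))$ in which $A$ is $\alpha$-spread and $B$ vanishes unless $y_\alpha=\gamma$. It is good or bad as its cell is. Below, every $o(1)$ depends only on $n$.

\begin{lemma}\label{lem:piece}
Let $T$ be a piece with mass at least $m^{-29d}$ and column means at most $m^{3d}$. Then $\cL(T)\geq(1-o(1))\E T$ if $T$ is good, and $\cL(T)\geq-o(1)\E T$ if $T$ is bad.
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $W\geq0$ have row means at most $m^d$ and column means at most $m^{3d}$. If $W$ is a sum of at most $4m^{28d}$ bad products, then $|\cL(W)|=o(1)$.
\end{lemma}

The bad products in Lemma~\ref{lem:rank} may be arbitrarily large, since only their number matters. We can therefore subtract bad pieces freely, and rescale rows and columns so that what remains has constant row and column means. However, rescaling changes the pieces, and subtracting different pieces changes the scaling. A fixed point of this process makes both lemmas apply to the same function, and gives the following result.

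\begin{proposition}\label{prop:key}
Let $X_0\times Y_0$ be contained in a good cell $(\alpha_0,\gamma_0)$. Suppose that $X_0$ is $\alpha_0$-spread, $\mu(X_0)\geq m^{-d}$ and $\mu(Y_0)\geq m^{-3d}$. Then there is no identity
\begin{equation}\label{eq:key}
\varepsilon+T_1+\cdots+T_r=\Sigma\qquad\text{on }X_0\times Y_0
\end{equation}
in which $\varepsilon>0$, $r\leq m^{4d}$, the $T_i$ are positive terms, and $\Sigma$ is a sum of at most $m^{4d}$ bad products.
\end{proposition}
\begin{proof}
See Appendix, which also proves the four lemmas.
\end{proof}

\section{Learning and Reasoning Schemes}
\label{sec:schemes}

In each scheme we turn an object of size $r$ into a convex refutation of size at most $r+n^{O(1)}$. Theorem~\ref{th:main} then gives
\[
r\geq m^{d/4}-n^{O(1)}\geq2^n\geq2^{N^{1/37}}.
\]

For $x\in X$, let $P_x\in\{0,1\}^N$ indicate the atoms $(v,\alpha)$ with $\alpha\subseteq x$. These form a copy of the inconsistent system, so $\Phi_n(P_x)=1$. For $y\in Y$, let $Q_y$ indicate the atoms whose equations $y$ satisfies, so $\Phi_n(Q_y)=0$. For each atom $e=(v,\alpha)$, the line
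\begin{equation}\label{eq:input}
\ell_e(x,y)=Q_y(e)-P_x(e)
\end{equation}
is negative only if $y_x$ falsifies the equation of $v$. Hence it satisfies R1.

\subsection{Logical Constraints with Latent Variables}

Coherent relaxations of $\Phi_n$ are small by Remark~\ref{rem:easy}. Sound ones are not.

\begin{theorem}\label{th:relax}
Every sound relaxation of $\Phi_n$, in the sense of Definition~\ref{def:sound}, has size at least $2^{N^{1/37}}$.
\end{theorem}
\begin{proof}
Let $K$ be sound and of size $r$, and put $c_y(p)=\sum_e(1-Q_y(e))p_e$. If $c_y(p)=0$, then $\lceil p\rceil\leq Q_y$ is not a model, so $p\notin K$. By compactness there is $\varepsilon>0$ with $c_y\geq\varepsilon$ on $K$ for all $y$.

We apply the usual factorization argument \cite{Yann,GPT}. Restrict the formulation to the affine hull of its feasible set, and each $Z_i$ to its range at a relative interior point of that set. The restricted formulation is strictly feasible. By conic duality there are $\lambda_y\geq0$ and $B_i(y)\succeq0$ such that, on the feasible set,
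\[
c_y(p)-\varepsilon=\lambda_y+\sum_{i=1}^r\tr(Z_iB_i(y)).
\]
Evaluate this at a feasible point above each $P_x$. It follows that $H_0(x,y)=c_y(P_x)-\varepsilon$ is a sum of $r+1$ positive terms. Since $\ell_eP_x(e)=-(1-Q_y(e))P_x(e)$, we have
\[
-\varepsilon=H_0+\sum_e\ell_e\,P_x(e).
\]
So the lines (\ref{eq:input}) and one use of R2 form a refutation.
\end{proof}

In particular, the bound applies to every polytope that is closed upwards in the cube and separates the models of $\Phi_n$ from its non-models. This is the problem posed in \cite{OP,Hrubes}.

\subsection{Networks of Linear Programs}

A \emph{monotone network} has the atoms as inputs and computes a sequence of real values, the last of which is its output. A gate either applies an arbitrary nondecreasing function to two earlier values, for instance a t-norm or t-conorm, or computes
\begin{equation}\label{eq:gate}
\max\{(c+M_2w)^\top\zeta:\ M_0\zeta\leq b+M_1w,\ \zeta\geq0\}.
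\end{equation}
Here $w$ is the vector of earlier values, all coefficients are real, and $M_1,M_2$ are entrywise nonnegative. The optimum is required to be finite on all crisp inputs of the network. These are the strong gates of \cite{OP}. The weak gates have $M_1=0$ or $M_2=0$, and minimization gates take the form (\ref{eq:gate}) by duality. The \emph{size} is the number of gates plus the total number of rows and columns of the matrices $M_0$.

\begin{theorem}\label{th:net}
If the output of a monotone network is larger on every model of $\Phi_n$ than on every non-model, then its size is at least $2^{N^{1/37}}$.
\end{theorem}
\begin{proof}
To each input or gate $t$ associate the line $t(Q_y)-t(P_x)$. Inputs satisfy R1, binary gates satisfy R3, and the last line is negative everywhere.

Consider a gate (\ref{eq:gate}), and let $w$ and $w'$ be its arguments at $P_x$ and $Q_y$. Choose a primal optimum $\zeta=\zeta(x)$ for $w$ and a dual optimum $\lambda=\lambda(y)\geq0$ for $w'$. The line of the gate is
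\begin{align*}
&\lambda^\top(b+M_1w')-(c+M_2w)^\top\zeta\\
&\quad=(M_1^\top\lambda+M_2^\top\zeta)^\top(w'-w)\\
&\qquad+\lambda^\top(b+M_1w-M_0\zeta)\\
&\qquad+\zeta^\top(M_0^\top\lambda-c-M_2w').
\end{align*}
The entries of $w'-w$ are earlier lines. Each is multiplied by a nonnegative function of $y$ plus a nonnegative function of $x$. Each of the last two summands pairs a nonnegative vector depending on $x$ with one depending on $y$. So R2 applies.
\end{proof}

\subsection{Lov\'asz--Schrijver Reasoning}

The concave translation of a clause $l_1\vee\cdots\vee l_t$ is the constraint $\sum_il_i-1\geq0$, where $\neg w$ is read as $1-w$. An \emph{LS$_+$ refutation with cuts} of a set of clauses is a sequence of linear inequalities $\ell\geq0$ in its variables, with real coefficients, that ends in $-1\geq0$. Each inequality is a translated clause, a bound $w\geq0$ or $1-w\geq0$, or is inferred in one of two ways.
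\begin{enumerate}
\item There is a polynomial identity
\[
\ell=\sum_j\ell_jH_j+\sum_tq_t^2+\sum_wc_w(w^2-w),
\]
where the $\ell_j\geq0$ are earlier inequalities, the $H_j$ are nonnegative combinations of literals, the $q_t$ are affine, and $c_w\in\mathbb{R}$.
\item It holds at all crisp points that satisfy two given earlier inequalities.
\end{enumerate}
The \emph{length} is the number of inequalities, each of which may be used any number of times. The first rule is that of LS$_+$, and without squares it is that of LS. Presentations with intermediate quadratic inequalities \cite{GHP} are covered by keeping only their linear inequalities, since only these may be multiplied by a literal. The second rule includes the rules of cutting planes.

Let $\Psi_n$ have variables $a_{ij},b_{ij}$ for $i\in[n]$, $j\in[m]$. Write $b_{ij}^{+1}=b_{ij}$ and $b_{ij}^{-1}=\neg b_{ij}$. Its clauses are $\bigvee_ja_{ij}$ for each $i$, and
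\begin{equation}\label{eq:clause}
\bigvee_{(i,j)\in\alpha}\left(\neg a_{ij}\vee\neg b_{ij}^{\gamma_i}\right)
\end{equation}
for each atom $(v,\alpha)$ and each assignment $\gamma$ to $\partial v$ that falsifies the equation of $v$. There are $n+4N$ clauses. They are unsatisfiable, since a satisfying assignment would select a copy of each variable in such a way that all the equations hold.

\begin{theorem}\label{th:ls}
Every LS$_+$ refutation with cuts of $\Psi_n$ has length at least $2^{N^{1/37}}$.
\end{theorem}
\begin{proof}
Substitute $a_{ij}=\one[x_i=j]$ and $b_{ij}=(1+y_{ij})/2$. Every affine form becomes a line. The bounds and the clauses $\bigvee_ja_{ij}$ hold everywhere, and (\ref{eq:clause}) fails only if $y_x$ falsifies the equation of $v$. So all of these satisfy R1. The second rule gives R3.

In the first rule the terms $w^2-w$ vanish, and each $H_j$ is a sum of two positive terms. By diagonalization, $\sum_tq_t^2$ can be written with at most $2nm+1$ squares, each of which becomes a positive term. So the first rule gives R2.
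\end{proof}

\section{Conclusions}
\label{sec:conc}

The concave fragment gives small linear constraints that agree with boolean knowledge on crisp values. We have shown that, for some monotone knowledge decidable in polynomial time, asking fractional solutions to round up to models forces exponentially many linear or second-order cone constraints. Monotone networks of linear programs and Lov\'asz--Schrijver reasoning meet the same obstacle.

These are worst-case results, and we have not tried to optimize the exponent $1/37$. The proof does not cover semidefinite formulations with blocks of unbounded order, nor Lov\'asz--Schrijver systems of degree higher than two or with extension variables.

\appendices
\section{}\label{appendix}

Besides standard linear algebra, we use three classical results.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{OD}. A real polynomial $F$ of degree at most $t$ in independent uniform signs satisfies $\|F\|_q\leq(q-1)^{t/2}\|F\|_2$ for $q\geq2$.
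\item \emph{Sinkhorn's theorem} \cite{Sink}. The rows and columns of a matrix with positive entries can be multiplied by positive factors so as to obtain any prescribed positive row and column sums with the same total. The factors are unique, up to moving a common scalar from the rows to the columns.
\item \emph{Kakutani's theorem} \cite{Kak}. A set-valued map of a nonempty compact convex subset of $\mathbb{R}^t$ into itself, with nonempty convex values and closed graph, has a fixed point.
\end{itemize}

\begin{proof}[{\bf Proof of Lemma \ref{lem:h}}]
Let $\sigma_U=\prod_{v\in U}\sigma_v$ and
\[
h=\sum_{U\subseteq V,\ |U|\leq|V|/4}\sigma_U\chi_{\partial U}.
\]
Then $|h|\leq2^{|V|}\leq2^n$. In this sum only $U=\emptyset$ has empty boundary, so $\E h=1$.

For $|I|\leq D$, let $\mathcal{U}$ consist of the sets $U$ in the sum with $\partial U\subseteq I$. The symmetric difference of two of them has at most $|V|/2$ vertices and boundary inside $I$. By expansion it has at most $D/\kappa=|V|/4$ vertices. So $\mathcal{U}$ is a group, and
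\[
2^{|I|}\pi(\gamma)=\sum_{U\in\mathcal{U}}\sigma_U\chi_{\partial U}(\gamma)
\]
is the sum of a character of this group. It equals $|\mathcal{U}|$ if the character is trivial and $0$ otherwise. If $\partial v\subseteq I$ and $\gamma$ falsifies the equation of $v$, the character is $-1$ at $\{v\}$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:spread}}]
1) Choose $\alpha$ maximizing $m^{|\alpha|/2}\mu(E_\alpha)$. Comparison with $\alpha\cup\beta$ shows that $E_\alpha$ is $\alpha$-spread. Comparison with the empty pattern gives
\[
m^{-t/2}<\mu(E)\leq m^{|\alpha|/2}\mu(E_\alpha)\leq m^{-|\alpha|/2}.
\]
Hence $|\alpha|\leq t$ and $\mu(E_\alpha)\geq m^{-t}$.

2) Suppose the residual $A^*$ of an optimal splitting $\theta$ has larger support. By 1), the support contains a nonempty $\alpha$-spread set $E$ with $|\alpha|\leq k$. For $\delta>0$, choose $w:E\to[0,1]$ maximizing $\sum_xw(x)$ subject to
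\begin{equation}\label{eq:lev}
w(x)A^*(x)\preceq\frac{4}{|E|}\,G\quad\text{for all }x\in E,
\end{equation}
where $G=\delta\,\mathrm{Id}+\sum_{x\in E}w(x)A^*(x)$.

Raising $w(x)$ only relaxes the constraints of the other points. So if $w(x)<1$, the inequality (\ref{eq:lev}) at $x$ is not strict, and $\tr(G^{-1}w(x)A^*(x))\geq4/|E|$. These traces are nonnegative and sum to at most $2$. Hence $w=1$ on at least half of $E$.

Let $\delta\to0$ along a subsequence on which $w$ converges. The limit satisfies (\ref{eq:lev}) with $\delta=0$, and $wA^*\neq0$. Extend $w$ by zero. Summing (\ref{eq:lev}) over $E_\beta$ shows that $wA^*$ is $\alpha$-spread. Adding $w\cdot(1-\sum_{\alpha'}\theta_{\alpha'})$ to $\theta_\alpha$ now gives a splitting of larger value, a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:piece}}]
Let $T=\tr(AB)$ be a piece on $(\alpha,\gamma)$, and put $I=\dom\alpha$ and $\bar A=\E A$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$, with the inverse taken on the range of $\bar A$, and $B$ by $\bar A^{1/2}B\bar A^{1/2}/\E T$. That range contains the range of each $A(x)$, so the effect is to divide $T$ by its mass. Now $T$ is a probability density, $A$ is still $\alpha$-spread, and $\E A\preceq\mathrm{Id}$. The column mean is $b(y)=\tr B(y)$, with
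\[
\E b=1,\qquad 0\leq b\leq m^{32d}\leq2^{n^2}.
\]

For nonempty $S\subseteq[n]\setminus I$, let $c_S=\E[T(x,y)\chi_S(y_x)]$. Let $\beta$ range over the patterns with domain $S$, and put
\[
A_\beta=\E[A\one_{X_\beta}],\qquad F(y)=\sum_\beta A_\beta\chi_\beta(y).
\]
Then $c_S=\E\tr(FB)$. Write $|\cdot|$ for the Frobenius norm. Since $0\preceq A_\beta\preceq4m^{-|S|/2}\mathrm{Id}$ and $\sum_\beta\tr A_\beta\leq2$,
\[
\E|F|^2=\sum_\beta|A_\beta|^2\leq8m^{-|S|/2}.
\]
Take $q=n^2$. The triangle inequality in $L^{q/2}$ and hypercontractivity for each entry of $F$ give
\[
\big\||F|\big\|_q^2\leq\sum_{i,j}\|F_{ij}\|_q^2\leq8q^{|S|}m^{-|S|/2}=8n^{-4|S|}.
\]
Moreover $|\tr(FB)|\leq|F|\,b$ and $\|b\|_{q/(q-1)}\leq\|b\|_\infty^{1/q}\leq2$. By H\"older's inequality,
\begin{equation}\label{eq:bias}
|c_S|\leq6n^{-2|S|}.
\end{equation}

Under the density $T$, the vector $y_x$ equals $\gamma$ on $I$. On the other coordinates it has density $\sum_Sc_S\chi_S$, with $c_\emptyset=1$. Thus
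\[
\cL(T)=2^{|I|}\sum_{S\subseteq[n]\setminus I}c_S\,\E[h\one_\gamma\chi_S].
\]
For $|S|\leq D/2$ we use (\ref{eq:local}), and for larger $S$ we use $2^{|I|}|\E[h\one_\gamma\chi_S]|\leq2^n$. By (\ref{eq:bias}), $\sum_{S\neq\emptyset}|c_S|=O(1/n)$ and
\[
\cL(T)\geq2^{|I|}\pi(\gamma)\,(1-O(1/n))-6\cdot4^nn^{-D}.
\]
The last term is $o(1)$. The factor $2^{|I|}\pi(\gamma)$ is at least $1$ for good $\gamma$, and is $0$ for bad $\gamma$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:rank}}]
Put $R=4m^{28d}$, and view functions on $X\times Y$ as matrices. By Cauchy--Schwarz, the operator $\varphi\mapsto\E_y[W(\cdot,y)\varphi(y)]$ from $L^2(Y)$ to $L^2(X)$ has squared norm at most the largest row mean times the largest column mean. Its rank is at most $R$, and its squared singular values sum to $\E W^2$. Hence
\begin{equation}\label{eq:hs}
\E W^2\leq Rm^{4d}.
\end{equation}

Let $(\alpha,\gamma)$ be a bad cell. By (\ref{eq:local}), $h\one_\gamma$ has no Fourier coefficient of degree at most $D/2$. So $h_\gamma=\chi_{[n]}h\one_\gamma$ has degree at most $n-D/2$. The matrix $\chi_S(y_x)$ has at most $m^{|S|}$ distinct rows, so the matrix $h_\gamma(y_x)$ has rank at most $2^nm^{n-D/2}$. If $a(x)b(y)$ vanishes outside the cell, then
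\[
\chi_x(y)h(y_x)\,a(x)b(y)=a(x)\,h_\gamma(y_x)\,b(y),
\]
and this matrix obeys the same bound. Therefore the matrix $C(x,y)=\chi_x(y)h(y_x)W(x,y)$ has rank
\[
\rho\leq R\,2^nm^{n-D/2}.
\]

Let $\Pi$ be the orthogonal projection of $L^2(Y)$ onto the span of the rows $C_x$. The $m^n$ characters $\chi_x$ are orthonormal, so $\sum_x\|\Pi\chi_x\|_2^2\leq\rho$. Also
\[
\cL(W)=\E_x\langle C_x,\chi_x\rangle=\E_x\langle C_x,\Pi\chi_x\rangle.
\]
By Cauchy--Schwarz, (\ref{eq:hs}) and $|h|\leq2^n$,
\[
\cL(W)^2\leq\E C^2\cdot\frac{\rho}{m^n}\leq16\cdot8^n\,m^{60d-D/2}.
\]
This is $o(1)$, because $D/2\geq64d$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:key}}]
Suppose that (\ref{eq:key}) holds, with $T_i=\tr(A_iB_i)$.

\emph{Scaling.} Let $\Theta$ be the compact convex set of $r$-tuples $\theta=(\theta_1,\ldots,\theta_r)$ of weight systems. On $X_0\times Y_0$ define
\[
M_\theta=\varepsilon+\sum_iT_i\Big(1-\sum_\alpha\theta_{i,\alpha}(x)\,\one[y_\alpha\text{ is bad}]\Big).
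\]
The entries of $M_\theta$ lie in an interval $[\varepsilon,\Lambda]$ that does not depend on $\theta$. By Sinkhorn's theorem there are unique positive functions $\xi_\theta$ on $X_0$ and $\eta_\theta$ on $Y_0$, extended by zero and with $\E\xi_\theta=1$, such that
\[
W_\theta(x,y)=\xi_\theta(x)M_\theta(x,y)\eta_\theta(y)
\]
has row means $1/\mu(X_0)$ on $X_0$ and column means $1/\mu(Y_0)$ on $Y_0$. We set $W_\theta=0$ outside $X_0\times Y_0$, so its mass is $1$.

Equality of the row means gives $\xi_\theta(x)/\xi_\theta(x')\leq\Lambda/\varepsilon$ on $X_0$. So $\xi_\theta$ stays in a compact set of positive functions on $X_0$. The column condition expresses $\eta_\theta$ continuously in terms of $\xi_\theta$ and $M_\theta$. By uniqueness, $\xi_\theta$ is continuous in $\theta$.

\emph{The fixed point.} Let $\Gamma(\theta)$ be the set of $\theta'\in\Theta$ such that each $\theta'_i$ is an optimal splitting of $\xi_\theta A_i$. It is nonempty and convex.

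Suppose that $\xi,\xi'$ are positive on $X_0$, vanish elsewhere, and satisfy $\xi'\geq c\xi$ with $c>0$. Multiply a splitting of $\xi A_i$ by $c\xi/\xi'$ on $X_0$ and by zero elsewhere. This gives a splitting of $\xi'A_i$ with $c$ times the value. Hence the optimal value is continuous in $\xi$. Being a splitting is a closed condition, so $\Gamma$ has closed graph. By Kakutani's theorem there is $\theta\in\Gamma(\theta)$. We fix it and write $\xi,\eta,W$ for $\xi_\theta,\eta_\theta,W_\theta$.

For each $i$ and each cell $(\alpha,\gamma)$, the function
\[
T_{i,\alpha,\gamma}=\theta_{i,\alpha}(x)\,\xi(x)T_i(x,y)\eta(y)\,\one[y_\alpha=\gamma]
\]
is a piece on that cell. Put $T_i^*=(1-\sum_\alpha\theta_{i,\alpha})\,\xi T_i\eta$ and $T_0=\varepsilon\xi\eta$. The identity (\ref{eq:key}) and the definition of $M_\theta$ give two expressions for $W$:
\begin{align}
W&=\xi\,\Sigma\,\eta-\sum_{i\geq1}\ \sum_{(\alpha,\gamma)\text{ bad}}T_{i,\alpha,\gamma},\label{eq:Wbad}\\
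W&=T_0+\sum_{i\geq1}T_i^*+\sum_{i\geq1}\ \sum_{(\alpha,\gamma)\text{ good}}T_{i,\alpha,\gamma}.\label{eq:Wgood}
\end{align}

\emph{Upper bound.} By (\ref{eq:Wbad}), $W$ is a sum of at most $m^{4d}+3m^{4d}m^{2k}\leq4m^{28d}$ bad products. Lemma~\ref{lem:rank} gives $|\cL(W)|=o(1)$.

\emph{Lower bound.} We first decompose $T_0$, viewing $\xi$ as the matrix $\mathrm{diag}(\xi,0)$. Suppose that $\E T_0>1/2$. Since $T_0\leq W$, we have $\varepsilon\xi(x)\E\eta\leq1/\mu(X_0)$, and therefore $\xi\leq2\E\xi/\mu(X_0)$. As $X_0$ is $\alpha_0$-spread, so is $\xi$. Thus $T_0$ is itself a piece on the good cell $(\alpha_0,\gamma_0)$. If instead $\E T_0\leq1/2$, we use any optimal splitting of $\xi$ to write $T_0$ as a residual term $T_0^*$ plus one piece on each cell.

In both cases (\ref{eq:Wgood}) becomes a sum of at most $2m^{4d}$ residual terms and at most $2m^{28d}$ pieces. All of them lie between $0$ and $W$. Bad pieces come only from $T_0$ in the second case, so their total mass is at most $1/2$.

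By Lemma~\ref{lem:spread}, each residual term is supported on a set of rows of measure at most $m^{-6d}$. The row means of $W$ are at most $m^d$, so the residual terms have total mass at most $2m^{-d}$. The pieces of mass less than $m^{-29d}$ also have total mass at most $2m^{-d}$. Together, these terms contribute at least $-4\cdot2^nm^{-d}=-o(1)$ to $\cL(W)$.

Lemma~\ref{lem:piece} applies to all the other pieces. Their total mass is at most $1$, and the good ones among them have mass at least $1/2-o(1)$. Hence $\cL(W)\geq1/2-o(1)$, which contradicts the upper bound.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
Call a line $\ell$ \emph{tame} on $X'\times Y'$ if every $x\in X'$ contains a pattern $\alpha(x)$ of size at most $d$ such that
\[
\ell(x,y)\geq0\quad\text{for all }y\in Y'\text{ with }y_{\alpha(x)}\text{ good}.
\]
Tameness passes to subrectangles. Suppose there is a refutation of size $s\leq m^{d/4}$. Starting from $X\times Y$, we make its lines tame in order. For each line we delete rows of measure at most $m^{-d/2}$ and columns of measure at most $m^{-d}$. So the current rectangle always satisfies
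\begin{equation}\label{eq:left}
\mu(X')\geq1-m^{-d/4},\qquad\mu(Y')\geq1-m^{-3d/4}.
\end{equation}
This will prove the theorem. Indeed, take a remaining row $x$, its pattern $\alpha(x)$ for the last line, and a good assignment $\gamma$ to its domain. The set $\{y_{\alpha(x)}=\gamma\}$ has measure at least $2^{-d}$, so it meets $Y'$. The last line is then nonnegative somewhere, a contradiction.

A line satisfying R1 for a vertex $v$ is already tame, with $\alpha(x)$ the restriction of $x$ to $\partial v$. So let $\ell=f+g$ satisfy R2 or R3, and let all earlier lines be tame on $X'\times Y'$.

\emph{Deletion.} For each good cell $(\alpha,\gamma)$ with $|\alpha|\leq d$, let $\tau_{\alpha,\gamma}$ be the least $t$ such that
\[
\mu\{y\in Y':y_\alpha=\gamma,\ g(y)\leq t\}\geq m^{-3d}.
\]
It exists by (\ref{eq:left}). For all these cells at once, delete the columns with $y_\alpha=\gamma$ and $g(y)<\tau_{\alpha,\gamma}$. Their total measure is at most $m^{2d}m^{-3d}=m^{-d}$.

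Let $\tau_\alpha$ be the minimum of $\tau_{\alpha,\gamma}$ over good $\gamma$. Delete the set $E$ of rows $x\in X'$ such that $f(x)+\tau_\alpha<0$ for every $\alpha\subseteq x$ with $|\alpha|\leq d$. On what remains, $\ell$ is tame. It is left to show that $\mu(E)\leq m^{-d/2}$.

Suppose not. By Lemma~\ref{lem:spread} there is $\alpha_0$ with $|\alpha_0|\leq d$ such that $X_0=E_{\alpha_0}$ is $\alpha_0$-spread and $\mu(X_0)\geq m^{-d}$. Choose a good $\gamma_0$ attaining $\tau_{\alpha_0}$. With $Y'$ taken before the deletion, let
\[
Y_0=\{y\in Y':y_{\alpha_0}=\gamma_0,\ g(y)\leq\tau_{\alpha_0}\}.
\]
Then $X_0\times Y_0$ satisfies the hypotheses of Proposition~\ref{prop:key}. On it, $\ell$ is negative and each earlier line $\ell_j$ is tame, with patterns $\alpha_j(x)$. We now obtain an identity (\ref{eq:key}) on this rectangle.

\emph{Case R3.} Let $\ell_i,\ell_j$ be the two earlier lines, and put $\alpha(x)=\alpha_i(x)\cup\alpha_j(x)$. If $y_{\alpha(x)}$ were good, both lines would be nonnegative at $(x,y)$, and so would $\ell$. Therefore
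\[
1=\sum_{(\alpha,\gamma)\text{ bad},\ |\alpha|\leq2d}\one[\alpha(x)=\alpha]\,\one[y_\alpha=\gamma].
\]
This is (\ref{eq:key}) with $\varepsilon=1$ and $r=0$.

\emph{Case R2.} For each $j$, partition $X_0\times Y_0$ into at most $m^{2d}$ rectangles $\{\alpha_j(x)=\alpha\}\times\{y_\alpha=\gamma\}$. On each nonempty one write
\[
\ell_j=f_j+g_j=(f_j-c)+(g_j+c),
\]
where $c$ is the minimum of $f_j$ on its rows. Restricted to that rectangle, the two summands are products. If $\gamma$ is good, they have nonnegative factors by tameness. If $\gamma$ is bad, they are bad products. So $\sum_j\ell_jH_j$ is a sum of at most $2s^2m^{2d}$ positive terms and at most $6s^2m^{2d}$ bad products.

Let $\bar f$ and $\bar g$ be the maxima of $f$ on $X_0$ and of $g$ on $Y_0$. Then $\varepsilon=-\bar f-\bar g$ is positive, and R2 reads
\[
\varepsilon+(\bar f-f)+(\bar g-g)+H_0+\sum_j\ell_jH_j=0.
\]
Move the bad products to the right. Since $s^2\leq m^{d/2}$, there are at most $m^{4d}$ positive terms and at most $m^{4d}$ bad products, so this is an identity (\ref{eq:key}).

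Both cases contradict Proposition~\ref{prop:key}. Hence $\mu(E)\leq m^{-d/2}$, as required.
\end{proof}

\end{document}
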